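# Too Many Layouts to List: Layout Selection for Matrix Multiplications on High-Rank Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor with $k$ axes can be stored in $k!$ orders, and general exact methods for layout selection list them all. We ask when this is necessary. We consider programs whose operators are batched matrix multiplications with the batch axes outermost, and in which the price of converting a tensor does not depend on the permutation.

For such a program with $n$ operators and tensors of rank at most $k$, we decide in time $O(nk^2)$ whether it can run without conversions, on any dataflow graph. Deciding whether one conversion suffices is NP-complete. If each tensor has at most $f$ uses, the minimum conversion cost can be approximated within $O(fk^2\log(nk))$ in polynomial time.

We also determine how the cost of exact optimization grows with the rank on tree-shaped dataflow graphs, assuming the Exponential Time Hypothesis. It is $2^{\Theta(k)}$ if each tensor is used once and each operator has a bounded number of batch axes, which covers the contraction trees of tensor networks. It is $2^{\Theta(k\log k)}$ if batch axes are unrestricted or tensors may be used twice. It is doubly exponential if the number of uses is unrestricted.

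## 1 Introduction

Tensor contractions are usually executed by a general matrix multiplication (GEMM) routine. The routine sees a tensor as a matrix, so the axes forming its rows must be adjacent in memory, and so must those forming its columns. Otherwise the tensor has to be copied into another order, and these copies can dominate the execution time [2].

Eisenhofer, Jia, Kroening and Pupyrev [1] formalized the global choice of layouts as the *Layout Selection* problem. They showed that it has no finite approximation ratio unless P = NP, and they solved it exactly by a dynamic program over a tree decomposition and by a MaxSAT encoding. Both algorithms take explicit lists of layouts. This suits neural networks, whose tensors have few axes. In quantum simulation a tensor can have dozens. A tensor with 20 axes of extent two has about $10^6$ entries and more than $10^{18}$ layouts.

### 1.1 Layout Selection at High Rank

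A matrix multiplication describes its feasible layouts implicitly. For example, a GEMM computing $C_{abcd}=\sum_e A_{abe}A'_{ecd}$ can produce 8 of the 24 layouts of $C$: those that keep $a,b$ together and $c,d$ together. If the next operator sums over $a$ and $c$, a conversion is unavoidable. If it sums over $a$ alone, it suffices to put $a$ at an end. That choice constrains the order of $a$ and $b$ in $A$, and therefore the producer of $A$ and its other consumers.

We ask whether this structure can replace enumeration: *how does the complexity of Layout Selection for matrix multiplications depend on the rank?*

### 1.2 Our Contributions

Let $n$ be the number of operators, $k$ the largest rank, $f$ the largest number of uses of a tensor, and $h$ the largest number of batch axes of an operator. All results concern the model of Section 2.

1. Whether a conversion-free assignment exists can be decided in time $O(nk^2)$ on every dataflow graph (Theorem 3). Whether one conversion suffices is NP-complete, even at treewidth two (Theorem 1).
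2. The minimum conversion cost has a polynomial-time $O(fk^2\log(nk))$-approximation on every dataflow graph (Theorem 8).
3. For expression trees with $h\le2$, an exact dynamic program needs only $3^{k-1}$ states per tensor, in place of $k!$. The bound stays single-exponential for every fixed $h$ (Theorem 7).
4. Under the Exponential Time Hypothesis (ETH), single-exponential time is optimal, and neither of the restrictions on $f$ and $h$ can be dropped (Theorem 2).

The table gives the bounds for dataflow graphs that are trees, omitting factors polynomial in $n$. The upper bounds in the last three rows follow from [1].

| Uses per tensor | Batch axes | Exact algorithm | Excluded by ETH |
|---|---|---|---|
| $f=1$ | bounded | $2^{O(k)}$ | $2^{o(k)}$, even for $h=0$ |
| $f=1$ | arbitrary | $2^{O(k\log k)}$ | $2^{o(k\log k)}$ |
| fixed $f\ge2$ | arbitrary | $2^{O(k\log k)}$ | $2^{o(k\log k)}$, even for $h=0$ |
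| arbitrary | arbitrary | $2^{O(k!)}$ | $2^{o((k-1)!)}$, even for $h=0$ |

## 2 A Mathematical Formulation for Contraction Programs

**Tensors, ports, and layouts.** The *rank* of a tensor is its number of axes. A *layout* is a linear order of the axes, outermost first. A program is an acyclic dataflow graph $G=(V,E)$ on operators. An operator has a *port* for each input and output. Each edge is a *use* of a tensor and joins the producer's output port to an input port. An *assignment* gives every port a layout.

**Operators and feasibility.** A *source* has only an output, and a *sink* has only one input. Each is either *fixed* to a prescribed layout or *free*. Every other operator is a *contraction*
$$C_{BMN}=\sum_K A_{BMK}\,A'_{BKN},$$
where $B,M,N,K$ are disjoint, possibly empty *groups* of indices, and $B$ is the *batch group*. Each operator names the axes of its tensors in its own way. Special cases are the outer product ($B=K=\emptyset$) and the elementwise product ($M=N=K=\emptyset$).

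A *configuration* of a contraction consists of one linear order for each group and a *variant*. The variant says, for each of the three ports, which of the two non-batch groups comes first. It corresponds to the transposition flags and operand order of GEMM. The layout at a port lists $B$ and then the other two groups as the variant prescribes, each in its chosen order. An assignment is *feasible* if it comes from such configurations and obeys the fixed sources and sinks.

**Costs.** A contraction has a nonnegative cost for each variant. A tensor $t$ has a price $w_t\ge0$. As in [1], $t$ undergoes one *conversion*, at cost $w_t$, for each distinct layout in which it is read, other than the layout in which it is produced.

**Problem (Contraction Layout Selection).** Given a program and its costs, find a feasible assignment of minimum total cost.

A *unit instance* has zero operator costs and all $w_t=1$, so its objective counts conversions. An *expression tree* is a connected program in which every tensor is used exactly once. It is a tree rooted at its only sink.

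**Bounds from enumeration.** For each operator in a bag of a tree decomposition, the dynamic program of [1] stores a configuration and the set of layouts requested of its output. At fixed treewidth it therefore runs in time $2^{O(k!)}n$. Only sets of at most $f$ layouts can arise, which also gives the bound $2^{O(fk\log k)}n$.

## 3 Theoretical Considerations

### 3.1 Computational Hardness

Suppose the axes of a tensor are partitioned into *blocks* $X_1,\dots,X_c$. A layout is *sorted* if it lists $X_1$, then $X_2$, and so on. A *chain* is a sequence of $c$ contractions without batch axes, followed by a sink. Step $i$ sums out $X_i$ against a source whose axes are $X_i$. Two facts follow from the definitions:

- If no tensor inside the chain is converted, then the order of $X_i$ at the chain's input equals its order at the $i$-th source.
- Every sorted input layout that agrees with the sources passes through the chain without conversion, since each step sums out a prefix.

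**Theorem 1.** *Deciding whether a unit instance has cost at most one is NP-complete, even if $h=0$ and the dataflow graph has treewidth at most two.*

*Proof.* An assignment is a certificate of polynomial size. For hardness we reduce from 4-Colorability [3]. Given a graph $H$ on $\{1,\dots,v\}$, create a free source $T$ with blocks $X_i=\{a_i,b_i\}$. For each edge $ij$, attach to $T$ a chain with free sources. Steps $i$ and $j$ of this chain share one source. Its two axes are named $(a_i,b_i)$ in step $i$ and $(b_j,a_j)$ in step $j$. Each chain contains one cycle and is attached by one edge, so the treewidth is at most two.

For a layout $\ell$ of $T$, let the bit $\ell(i)$ record whether $a_i$ precedes $b_i$. If the chain of $ij$ reads $\ell$ and has no internal conversion, then $\ell(i)\ne\ell(j)$. Conversely, it can read any sorted $\ell$ with $\ell(i)\neq\ell(j)$ without internal conversions.

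A proper coloring by $\{0,1\}^2$ defines two sorted layouts, and each chain can read one of them. Producing $T$ in the first costs at most one.

Now take an assignment of cost at most one. If no chain has an internal conversion, then $T$ occurs in at most two layouts $\ell,\ell'$, and $i\mapsto(\ell(i),\ell'(i))$ is a proper coloring. If the conversion lies in the chain of $ij$, then the single layout of $T$ two-colors $H-ij$, so $H$ is 3-colorable. ∎

ETH implies that 3-SAT with $v$ variables and $m$ clauses cannot be solved in time $2^{o(v+m)}$, and that Vertex Cover on $v$ vertices cannot be solved in time $2^{o(v)}$ [4].

**Theorem 2.** *Assume ETH. Unit instances whose dataflow graph is a tree cannot be solved*

- *(a) in time $2^{o(k)}n^{O(1)}$, even if $f=1$ and $h=0$;*
- *(b) in time $2^{o(k\log k)}n^{O(1)}$, either for $f=1$ and arbitrary $h$, or for $f=2$ and $h=0$;*
- *(c) in time $2^{o((k-1)!)}n^{O(1)}$ for arbitrary $f$, even if $h=0$.*

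*The problem in (a) is NP-hard, without any assumption.*

Parts (a) and (b) are proved in Appendix A.

*Proof of (c).* Let $H$ have vertices $1,\dots,v$, have $m$ edges, and have vertex cover number $\tau$. Take the least $k$ with $k!>v$, and distinct layouts $\alpha_0,\dots,\alpha_v$ of $k$ axes. Create a source $T$ fixed to $\alpha_0$. For each edge $ij$, multiply $T$ by a new scalar source and feed the product to two sinks, fixed to $\alpha_i$ and $\alpha_j$.

The product is produced in the layout in which $T$ is read. It costs one if that layout is $\alpha_i$ or $\alpha_j$, and two otherwise. Let $S$ be the set of vertices $i$ such that $T$ is read in $\alpha_i$. The total cost is at least $m+|S|$ plus the number of edges not covered by $S$, and hence at least $m+\tau$. A minimum vertex cover attains this value. Since $(k-1)!\le v$, the claim follows. ∎

### 3.2 Optimal Algorithms for Contraction Programs

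#### 3.2.1 Tournament-based Test for Conversion-free Assignments

An assignment *respects* a set $R\subseteq E$ if the two ports of each use in $R$ have the same layout. It is conversion-free exactly when it respects $E$.

**Theorem 3.** *Given any program and any $R\subseteq E$, one can find a feasible assignment that respects $R$, or report that none exists, in time $O(nk^2)$.*

The algorithm first orders pairs of axes without regard to transitivity. It then either repairs this solution or proves that no assignment exists. It never needs to try a second solution.

**Links.** A *link* is a bijection from a set of axes at one port to a set of axes at another. Each group of a contraction gives a link between any two of its ports that contain the group. Each use in $R$ gives the identity link between its two ports. Inverses of links are links. An assignment is feasible and respects $R$ if and only if the following hold.

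- **(A1)** Fixed ports have their prescribed order.
- **(A2)** At each port of a contraction, the batch axes precede all other axes, and one of the other two groups entirely precedes the other.
- **(A3)** Each link preserves the order of every pair in its domain.

These conditions also make sense for tournaments, reading an arc $a\to b$ as "$a$ precedes $b$". A *relaxed assignment for $R$* gives each port a tournament so that (A1)–(A3) hold.

**The pair graph.** The graph $\mathcal P_R$ has a vertex $(p,a,b)$ for each port $p$ and each ordered pair of distinct axes at $p$, and two further vertices $\top$ and $\bot$. We call $(p,a,b)$ and $(p,b,a)$ *complements*, and likewise $\top$ and $\bot$. Its edges are as follows.

- Join $(p,a,b)$ to $\top$ whenever (A1) or the batch rule in (A2) requires $a\to b$.
- At a port with non-batch groups $Y$ and $Y'$, connect all $(p,a,b)$ with $a\in Y$ and $b\in Y'$ by a path.
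- For a link $\varphi$ from $p$ to $q$ and $a,b$ in its domain, join $(p,a,b)$ to $(q,\varphi a,\varphi b)$.
- With every edge, include the edge between the complements of its ends.

Relaxed assignments correspond to truth labelings that are constant on components, opposite on complements, and true on $\top$. Complementation permutes the components. Hence a relaxed assignment exists if and only if no vertex is connected to its complement. The graph has size $O(nk^2)$.

**Prime modules.** A *module* of a tournament is a nonempty set $Y$ such that each outside vertex precedes all of $Y$ or follows all of $Y$. The union of two intersecting modules is a module. The modules contained in a module $Y$ are exactly the modules of the subtournament on $Y$.

Call a module *prime* if it has at least two elements and is strongly connected. Its *parts* are the maximal modules properly contained in it. Prime modules are the prime nodes of Gallai's modular decomposition [5]. We include a proof of the classical fact that we need.

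**Lemma 4.** *The parts of a prime module $Z$ partition $Z$. A module that meets $Z$ either contains $Z$ or lies inside one part.*

*Proof.* Suppose modules $Y,Y'$ *overlap*, meaning that they intersect and neither contains the other. Fix $y\in Y'\setminus Y$. All vertices of $Y\setminus Y'$ relate to $y$ in the same way, and each relates to all of $Y'$ as it does to $y$. So all arcs between $Y\setminus Y'$ and $Y'$ have one direction, and neither $Y$ nor $Y\cup Y'$ is strongly connected.

It follows that $Z$ overlaps no module, which gives the second claim. Two distinct intersecting parts would overlap, and by maximality their union would be $Z$. This is impossible. The parts cover $Z$ because singletons are modules. ∎

A prime module *separates* two vertices if they lie in different parts of it. Lemma 4 has the following consequence.

> (∗) A prime module that separates two elements of a module $Y$ is contained in $Y$.

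In particular, at most one prime module separates a given pair.

**Lemma 5.** *Choose a linear order on the parts of each prime module. Orient every separated pair according to this order, and keep all other arcs. The resulting tournament is transitive.*

*Proof.* We show by induction on $|Y|$ that it is transitive on each module $Y$ of the original tournament. Let $|Y|\ge2$. If $Y$ is prime, its parts are linearly ordered, and induction applies inside each part. Otherwise the strong components of $Y$ are smaller modules, linearly ordered by the original arcs. By (∗), a prime module separating two elements of $Y$ lies in $Y$, and hence in one component. So the arcs between components are kept, and induction applies inside each component. ∎

**The part graph.** Fix a relaxed assignment for $R$. The domain and image of a link $\varphi$ are modules by (A2), and $\varphi$ is an isomorphism between them by (A3). It therefore maps the prime modules in its domain bijectively to those in its image, and parts to parts.

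The graph $\mathcal Q_R$ has a vertex $(Z,P)$ for each prime module $Z$ at each port and each part $P$ of $Z$. It joins $(Z,P)$ to $(\varphi Z,\varphi P)$ whenever $Z$ lies in the domain of a link $\varphi$. Two distinct vertices with the same $Z$ are *siblings*. By Lemma 4, the parts at one port are distinct sets, any two of which are nested or disjoint. So each port has fewer than $2k$ vertices.

**Lemma 6.** *Fix any relaxed assignment for $R$. A feasible assignment respecting $R$ exists if and only if no two siblings are connected in $\mathcal Q_R$.*

*Proof.* Suppose a path joins siblings $(Z,P)$ and $(Z,P')$. Composing its links gives a permutation of $Z$ that maps $P$ to $P'$. In a feasible assignment respecting $R$, this permutation would preserve a linear order on $Z$ by (A3). It would then be the identity, a contradiction.

Conversely, suppose that no siblings are connected. Number the components of $\mathcal Q_R$ arbitrarily, and order the parts of each prime module by their component numbers. Lemma 5 gives a linear order at every port. We check the three conditions.

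For (A1), the tournament at a fixed port is transitive. It has no prime module and is unchanged.

For (A2), axes in different groups lie in different strong components. No prime module contains both, so their arc is unchanged.

For (A3), let $a,b$ lie in the domain of a link $\varphi$. By (∗), they are separated if and only if $\varphi a,\varphi b$ are. If neither pair is separated, both arcs are unchanged. Otherwise the corresponding parts are adjacent in $\mathcal Q_R$, so the same two component numbers decide both arcs. ∎

*Proof of Theorem 3.* Use $\mathcal P_R$ to find a relaxed assignment, and reject if there is none. Compute the modular decomposition at each port, which takes time linear in the number of vertices and arcs [6]. There are $O(n)$ ports and $O(n)$ links, so $\mathcal Q_R$ can be built in time $O(nk^2)$. Lemma 6 decides the instance, and its proof constructs the assignment within the same time. ∎

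The second stage is necessary. For a free source $T$, the elementwise product $T_{abc}T_{bca}$ has a relaxed assignment for $E$, given by a directed triangle. It has no conversion-free assignment.

#### 3.2.2 Weak-order Algorithm for Expression Trees

**Theorem 7.** *Let $\beta=\max\{3,2h-1\}$. On expression trees, Contraction Layout Selection can be solved with at most $\beta^{k-1}$ table entries per tensor and $O(nk^2\beta^{2k})$ operations.*

A *weak order* is an ordered partition into classes of tied elements. It is *trivial* if all elements are tied. A layout *extends* a weak order if it agrees with all its strict comparisons. Two weak orders are *compatible* if no pair is strictly ordered by both in opposite directions. Incompatible weak orders have no common extension. For compatible ones, the common extensions are exactly the extensions of their *join*, obtained by breaking the ties of one by the other.

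*Proof.* Let $F_t(\ell)$ be the least cost of the subtree producing $t$, including any conversion of $t$, when the consumer reads $t$ in layout $\ell$. We compute a table $D_t$ whose keys are weak orders, such that
$$F_t(\ell)=\min\{D_t(W):\ell\text{ extends }W\}.\tag{1}$$
When a key is generated more than once, we keep its least value.

*Production.* We first generate entries that describe, in the sense of (1), the cost of producing $t$ in each layout. A source gives one entry of value zero. Its key is the prescribed layout, or the trivial order if the source is free.

For a contraction with inputs $A,A'$, consider each variant, each key $W$ of $D_A$, and each key $W'$ of $D_{A'}$. Keep this triple if both of the following hold:

1. Neither key puts an axis strictly before an axis of a group that the variant lists earlier at that port.
2. The keys are compatible on $B$ and on $K$.

A kept triple generates an entry whose value is $D_A(W)+D_{A'}(W')$ plus the cost of the variant. Its key lists the join of $W|_B$ and $W'|_B$, followed by $W|_M$ and $W'|_N$ in the order that the variant gives the output.

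To verify this rule, fix a triple. The inputs of a configuration with this variant extend $W$ and $W'$ exactly when condition 1 holds and the order of each group extends the restrictions of the keys to that group. Such group orders exist exactly when condition 2 holds. The outputs that they yield are exactly the extensions of the generated key. By (1) for $A$ and $A'$, the entries describe the production cost.

*Conversion.* The consumer either reads the produced layout or pays $w_t$ and reads any layout. So we add the trivial order, with value $w_t$ plus the least value generated so far. This establishes (1). The optimum is read off at the sink, and backtracking recovers an assignment.

*Table size.* We prove by induction that, for each nonempty set $Y$ of axes of $t$, the keys of $D_t$ have at most $\beta^{|Y|-1}$ distinct restrictions to $Y$. This is clear for $|Y|=1$. It holds for sources, which have at most two keys. For a contraction there are three cases.

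- If $Y\subseteq M$, each restriction is also a restriction of a key of $D_A$. This includes the trivial one, because $D_A$ contains the trivial order. Induction applies. The case $Y\subseteq N$ is symmetric.
- If $Y\subseteq B$, we count all weak orders on $Y$. The $j$-th element can be inserted in at most $2j-1$ ways, so there are at most $(2h-1)^{|Y|-1}$.
- Suppose $Y$ meets $p\ge2$ of the groups $B,M,N$. The restriction of a production key is determined by its restrictions to these $p$ intersections and by the relative order of $M$ and $N$. By the first two cases, and allowing for the trivial key, the count is at most
$$1+2\beta^{|Y|-p}\le3\beta^{|Y|-2}\le\beta^{|Y|-1}.$$

Taking $Y$ to be all axes bounds the table. Each contraction examines $O(\beta^{2k})$ triples, with $O(k^2)$ operations for each. ∎

### 3.3 Approximation on General Graphs

Both stages of Theorem 3 test whether certain pairs of vertices are disconnected. We can therefore place conversions by cutting edges.

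**Theorem 8.** *For programs with zero operator costs and arbitrary prices $w_t$, Contraction Layout Selection has a polynomial-time $O(fk^2\log(nk))$-approximation.*

*Proof.* We use the algorithm of Garg, Vazirani and Yannakakis [7]. Given an undirected graph with nonnegative edge weights and $s$ vertex pairs, it finds in polynomial time a *multicut*, that is, an edge set whose removal disconnects every pair. The weight of this multicut is $O(\log(s+1))$ times the minimum.

Give a use of $t$ the weight $w_t$. In the pair and part graphs, an edge that comes from a use gets the weight of that use. All other edges are made uncuttable by contracting them.

Fix an optimal assignment, of cost OPT, and let $F^*$ be the set of uses that it does not respect. Then $w(F^*)\le f\cdot\mathrm{OPT}$.

*First cut.* The graph $\mathcal P_{E\setminus F^*}$ disconnects all complements. Each use contributes at most $k^2$ edges, so $\mathcal P_E$ has a multicut for the complementary pairs of weight at most $fk^2\,\mathrm{OPT}$. Compute an approximate multicut, and let $F_1$ be the set of uses that lose an edge. Then
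$$w(F_1)=O(fk^2\log(nk))\,\mathrm{OPT}.$$
There is a relaxed assignment for $R=E\setminus F_1$. Fix one. It is also a relaxed assignment for every subset of $R$.

*Second cut.* The optimal assignment respects $R\setminus F^*$, so by Lemma 6 the graph $\mathcal Q_{R\setminus F^*}$ disconnects all siblings. Each use contributes fewer than $2k$ edges, so $\mathcal Q_R$ has a multicut for the sibling pairs of weight at most $2fk\,\mathrm{OPT}$. As before, we obtain a set $F_2$ of uses with $w(F_2)=O(fk\log(nk))\,\mathrm{OPT}$ such that $\mathcal Q_{R\setminus F_2}$ disconnects all siblings.

Lemma 6 now gives a feasible assignment respecting $R\setminus F_2$. Its cost is at most $w(F_1)+w(F_2)$. ∎

## 4 Threats to Validity

**Construct validity.** Our algorithms assume that the price of a conversion is independent of the permutation, and that an operator's cost depends only on its variant. Measured costs also depend on strides. The contraction order is part of the input, and we do not optimize it.

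**External validity.** The model describes GEMM libraries. It does not cover kernels that accept general strides, or the partition dimensions of systolic arrays studied in [1]. Our bounds are asymptotic, and we report no experiments. At small rank, enumeration may well be faster than Theorem 7.

## 5 Related Work

**Layout selection for contractions.** The objective, including the sharing of conversions, comes from [1]. Its hardness proofs use two layouts per tensor and graphs of unbounded treewidth. Ours use treewidth at most two and let the rank grow.

Dynamic programming over the layouts in an expression tree appears in Lu et al. [8], in YATeTo [9], which notes the factorial growth, and recently in einsum++ [10]. These systems support richer costs than ours. Theorem 7 keeps their bottom-up scheme, and its contribution is the bound on the number of weak orders that arise. Wang et al. [11] minimize copy cost over candidate execution plans for contraction trees. Miao and Jarvis [12] and Ma et al. [13] build compilers around layout constraints, the latter using integer programs. To our knowledge, the bounds proved here are new.

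**Constrained orderings.** Dropping transitivity to obtain two-variable constraints is an idea from level planarity [14]. The closest abstract problem to that of Theorem 3 is Simultaneous PQ-Ordering, due to Bläsius and Rutter [15]. It is NP-complete in general and tractable for their 2-fixed instances, where they also test whether a permutation can preserve an order. Theorem 3 allows any number of constraints on a tensor, but requires each shared set to be consecutive. Münch, Rutter and Stumpf [16] apply modular decomposition to simultaneous transitive orientations.

**Cuts and lower bounds.** Reducing two-variable parity constraints to multicut is standard [7]. Our proof of Theorem 2(a) realizes a multicut instance on a binary tree, a problem known to be NP-hard [17]. The additional work is to realize it by contractions of linear rank. Encoding many bits in a permutation, as in Theorem 2(b), is a familiar route to $2^{\Omega(k\log k)}$ lower bounds [18].

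## 6 Conclusions

For batched matrix multiplications with per-tensor conversion prices, layouts need not be enumerated to recognize conversion-free programs, to approximate the conversion cost, or to optimize a contraction tree. Under ETH, exact optimization does require time $2^{\Omega(k\log k)}$ once tensors can be used twice or batch groups can be large, even on trees.

**Future directions.** We do not know whether the factor $fk^2$ in Theorem 8 is needed, or what the best base of the exponential in Theorem 7 is. It would also be useful to let conversion prices depend on the innermost axis.

## Appendix A: Proof of Theorem 2(a) and (b)

### A.1 Part (a)

A *skeleton* is an expression tree with $h=0$, fixed sources and a scalar result, together with a conversion-free assignment. We name its indices so that each occurs in exactly two sources. The *path* of an index is the set of tensors that have it.

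To *double* a skeleton, replace each index $x$ by two indices $x',x''$. One source of $x$ prescribes $x'x''$ in its place, and the other prescribes $x''x'$.

**Lemma 9.** *The optimum of the doubled unit instance is the least size of a set of tensors that meets every path.*

*Proof.* The ports containing $x$ form a sequence from one source up to the contraction that sums over $x$, and down to the other source. Consecutive ports belong to one contraction or to one use. Contractions preserve the relative order of $x'$ and $x''$, which always lie in the same group. So some tensor on the path of $x$ is converted.

Conversely, given a set meeting every path, choose for each $x$ a member on its path. In the skeleton's assignment, replace $x$ by $x'x''$ on one side of that tensor's use and by $x''x'$ on the other, in agreement with the sources. The result is feasible. Only chosen tensors are converted, each at most once. ∎

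**Gadgets.** Take a formula with $m$ clauses of three literals each. We describe a skeleton, writing each tensor as the word that gives its layout.

- A *switch* on words $(U,V)$ contracts two sources $Uz$ and $zV$ to $UV$, where $z$ is new.
- A *wire* is a switch on two single indices.
- A *variable gadget* is a switch in which $U$ has one index for each positive occurrence of the variable, and $V$ has one for each negative occurrence. Its two sources represent the two literals.
- A *crossing* forms the outer product $u\,x_1x_2y_2$ of wires $(u,x_1)$ and $(x_2,y_2)$. It contracts this with a wire $(u,y_1)$ to give $x_1x_2y_2y_1$.
- A *clause gadget* forms the outer product $g=x_1x_2\bar z$ of a switch on $(x_1,x_2)$ and a source $\bar z$, where $\bar z$ is new. It contracts $g$ with a source $\bar z\,x_3$ to give $x_1x_2x_3$.

**Assembly.** The outer product of all variable gadgets is a word of length $3m$, with one index per occurrence. Contracting a word $xL$ with a wire $(x,y)$ gives $Ly$. Contracting $x_1x_2L$ with a crossing gives $y_2y_1L$. Let $y,y_1,y_2$ represent the same occurrences as $x,x_1,x_2$, respectively.

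These two steps rotate the occurrences and exchange the first two. Any adjacent exchange thus takes $O(m)$ steps, and $O(m^3)$ steps sort the occurrences by clause. We then repeatedly contract the first three indices with a clause gadget, and feed the final scalar to a sink.

Every step described is a feasible configuration, so this is a skeleton. After doubling it has polynomial size and rank at most $6m+2$.

**Correctness.** Call the indices $z$ and $\bar z$ *private*, and let $s$ be their number. The path of $z$ consists of its two sources. The path of $\bar z$ consists of its two sources and $g$. These paths are pairwise disjoint. So a set of at most $s$ tensors that meets all paths contains exactly one tensor from each private path, and nothing else. We show that such a set exists if and only if the formula is satisfiable.

Each occurrence is represented by a sequence of indices $e_0,\dots,e_r$. The index $e_0$ occurs in the source of its literal, $e_{i-1}$ and $e_i$ occur in the two sources of a wire, and $e_r$ occurs in a clause gadget.

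In a clause gadget, the tensor chosen for $z$ meets the path of $x_1$ or that of $x_2$. The tensor chosen for $\bar z$ meets none of the paths of $x_1,x_2,x_3$, or those of $x_1$ and $x_2$, or that of $x_3$. Together they can meet any two of the three paths, but never all three.

Suppose the set exists, and declare a literal true if its source is chosen. Each clause has an occurrence for which the path of $e_r$ is not met inside the clause gadget. The other source of $e_r$ must then be chosen. If $r>0$, that source lies in a wire, whose source containing $e_{r-1}$ is therefore not chosen. So the other source of $e_{r-1}$ is chosen. Continuing in this way, we find that the source of the literal is chosen. Thus every clause is satisfied.

Conversely, given a satisfying assignment, choose the sources of the true literals and designate one true occurrence per clause. Along designated occurrences, choose in each wire the source containing $e_i$. Along the others, choose the source containing $e_{i-1}$. Let each clause gadget meet the paths of its two undesignated occurrences. This set has size $s$ and meets all paths.

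By Lemma 9 the problem is NP-hard. An algorithm running in time $2^{o(k)}n^{O(1)}$ would solve 3-SAT in time $2^{o(m)}$. ∎

### A.2 Part (b)

Let $X$ be a set of axes with blocks $X_1,\dots,X_c$. An *atom* $(i,\alpha)$ is satisfied by the layouts whose restriction to $X_i$ is $\alpha$. Let $\Phi$ be a conjunction of nonempty disjunctions of atoms, written with binary gates, and let $d(\Phi)$ be its number of $\vee$-gates.

We build two kinds of tree-shaped gadget, each with one unconnected port on $X$, called its *interface*. A *generator* uses each tensor once, and its interface is an output. A *tester* uses each tensor at most twice and has no batch axes, and its interface is an input.

- **Atom $(i,\alpha)$.** Take a source on each block. The source on $X_i$ is fixed to $\alpha$, and the others are free. The generator is their outer product. The tester is the chain with these sources.
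- **$\Phi_1\wedge\Phi_2$.** The generator is the elementwise product of the two generators. The tester multiplies its input by a scalar source and feeds the result to both testers.
- **$\Phi_1\vee\Phi_2$.** Take new axes $a,b$, a source $s_1$ fixed to $ab$, and a source $s_2$ fixed to $ba$.
  - The generator forms, for $j=1,2$, the outer product $g_j$ of the generator of $\Phi_j$ with $s_j$. It then contracts $g_1$ and $g_2$ with $B=X$ and $K=\{a,b\}$.
  - The tester forms the outer product $g$ of its input with a free source on $\{a,b\}$. For $j=1,2$, it contracts $g$ with $s_j$ and feeds the result to the tester of $\Phi_j$.

**Lemma 10.** *Both gadgets for $\Phi$ have the following properties.*

1. *Every feasible assignment has at least $d(\Phi)$ internal conversions. If it has exactly $d(\Phi)$, the interface layout satisfies $\Phi$.*
2. *Every sorted layout satisfying $\Phi$ is the interface layout of a feasible assignment with $d(\Phi)$ internal conversions.*

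*Proof.* We use induction on $\Phi$. For an atom, the order on $X_i$ is preserved between the fixed source and the interface when nothing is converted, and sorted layouts satisfying the atom need no conversion. For a conjunction, the new tensors need no conversion exactly when the three interface layouts coincide. Both properties follow in these cases.

Consider a disjunction. In the generator, one of $s_1,g_1,g_2,s_2$ must be converted. In the tester, one of $s_1,g,s_2$ must be. Otherwise the order $ab$ would propagate from $s_1$ to $s_2$. This gives the lower bound.

If equality holds, both subgadgets attain their bounds, and there is exactly one further conversion. In the generator, one of the two branches is then unconverted. In the tester, at least one consumer reads $g$ in its produced layout: either $g$ is unconverted, or its consumers read two different layouts and only one is charged. In both gadgets, some subgadget has the same interface layout as the whole gadget. This proves property 1.

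For property 2, suppose by symmetry that the sorted layout $\ell$ satisfies $\Phi_1$. Since $\Phi_2$ is a disjunction of atoms, some sorted layout $\ell'$ satisfies it. Use $\ell$ and $\ell'$ in the two subgadgets. In the generator, convert $g_2$ from $\ell'ba$ to $\ell ab$. In the tester, produce $g$ as $\ell ab$ and convert it to $\ell'ba$ for the second consumer. ∎

**The reduction.** Take a 3-CNF formula with $v$ variables and $O(v^3)$ clauses. Put
$$r=\lceil\sqrt v\rceil,\qquad q=\lfloor\log_2 r!\rfloor,\qquad c=\lceil v/q\rceil.$$
Split the variables into $c$ sets of size at most $q$. Let each block $X_i$ have $r$ axes, and map its $r!$ orders onto the truth assignments of the $i$-th set. Replace each literal by the disjunction of the atoms that make it true, and call the result $\Phi$.

Attach a free sink to the generator of $\Phi$, or a free source to its tester. By Lemma 10, either program has cost $d(\Phi)$ if and only if the formula is satisfiable.

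The rank is at most $rc+2=O(v/\log v)$, so $k\log k=O(v)$. The size and construction time are $r!\cdot v^{O(1)}=2^{o(v)}$. An algorithm running in time $2^{o(k\log k)}n^{O(1)}$ on either family would therefore solve 3-SAT in time $2^{o(v)}$, contradicting ETH. ∎
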